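\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, total={6.5in, 8.75in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\GG{{\mathbb G}}
\def\bfe{{\mathbf e}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\Th{\Theta}
\def\Si{\Sigma}
\def\la{\lambda}
\def\ka{\kappa}
\def\noi{\noindent}
\newcommand{\pf}[1]{\vspace{2mm}\noindent{\bf Proof of #1.}}
\def\eop{\hfill$\Box$}

\begin{document}

\begin{center}
{\Large\bf Two Stage Minimax Estimation of Precision Matrices with Undetectable Edges, under Measurement Error or Missing Observations}
\end{center}
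\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how well a high dimensional Gaussian precision matrix can be estimated in operator norm when its graph is unknown and only part of it is detectable. The $n$ observations, of dimension $p\ge n$, may be noisy and incomplete. Call an entry strong if it exceeds a suitable multiple of $\sqrt{\log p/n}$. Suppose that the spectrum is bounded, that each column has at most $s$ strong entries, and that its other entries have $\ell_1$ norm at most $r\le1$. We show that the minimax rate is $\sqrt{(s+\log p)/n}+r$ as soon as $n\ge Cs\log p\log^2n$. The usual bound $s\sqrt{\log p/n}$ is informative only when $n\gg s^2$. Refitting on the strong edges does not attain this rate, and its error can diverge while the rate tends to zero. The main step is a second minimax theorem. The entries on any graph of degree $s$ can be estimated at the rate $\sqrt{(s+\log p)/n}+r\sqrt{s\log p/n}$ when the entries omitted from each column have $\ell_1$ norm at most $r$. Our estimators adapt to $s$ and $r$, but use exhaustive search. A lower bound for low degree polynomials indicates that fast algorithms cannot attain the second rate.
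\end{abstract}

\noi{\bf Keywords:} High Dimension, Precision Matrix, Operator Norm, Measurement Error, Missing Data.

\section{Introduction}

Precision matrices describe conditional dependence and are estimated routinely in genomics, neuroscience and finance. Measurements in these fields are often noisy or incomplete, so the sample covariance matrix must be corrected before it is used. For discriminant analysis, portfolio choice and spectral methods, the relevant measure of error is the operator norm.

When each column has at most $s$ non zero entries, $\ell_1$ based estimators have an operator norm error of order $s\sqrt{\log p/n}$, see Yuan (2010) for complete data and Loh and Wainwright (2012) for corrupted data. Cai, Liu and Zhou (2016) show that this order is minimax, using matrices all of whose edges are too weak to be detected. The known bounds for general graphs remain essentially linear in $s$ even when all edges are strong. Loh and Wainwright (2017) require $n\succeq s^2\log p$, and so do Sun, Tan, Liu and Zhang (2017), whose bound is at least $s/\sqrt n$ for a regular graph. Hu and Negahban (2017) obtain square root dependence for bandable matrices, using a known ordering of the variables.

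Kaul, Koul, Chawla and Lahiri (2016), following Belloni and Chernozhukov (2013), propose to select a model first and then refit it by corrected least squares, with the aim of beating penalized methods. For precision matrices they bound the largest Euclidean error of a column, under a faithfulness condition which ensures that no edge is missed. This leaves two questions. How much can two stages gain in operator norm? And how much of the gain survives when edges are missed, as they must be if some are weak?

In this paper we answer both. Let $s$ bound the number of strong entries in a column and let $r\le1$ bound the $\ell_1$ norm of the others. We prove that the minimax rate is
\begin{equation}\label{rate}
\sqrt{(s+\log p)/n}+r
\end{equation}
for sample sizes nearly linear in $s$. We assume no faithfulness, irrepresentability, minimum signal or exact sparsity. The first term of (\ref{rate}) is unavoidable even for an oracle who knows the graph. Thus the oracle rate is attained without consistent selection: about $\sqrt{s/\log p}$ edges may be missed at every node.

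The difficulty comes from the missed edges. For a covariance matrix, discarding some entries does not affect the estimates of the others, and bounds like (\ref{rate}) for a given set of retained entries follow, up to logarithms, from Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012). For a precision matrix, discarded entries are omitted variables. Their biases can line up across columns and make the refitted matrix diverge. We remove this effect by refitting under every candidate value of the omitted entries and then solving a min-max problem. Omitted entries of $\ell_1$ norm $r$ then cost only $r\sqrt{s\log p/n}$ on the retained graph, and this cost is optimal. For a single entry the corresponding cost was found by Ren, Sun, Zhang and Zhou (2015). Summing their bias over a row loses a factor $s$, and we show that the true factor is $\sqrt s$. As far as we know, these results on omitted edges are new also for uncorrupted data.

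Several ingredients come from earlier work. The bias correction formula is that of Jankov\'a and van de Geer (2017), with separate subsamples as in Newey and Robins (2018). For scalar targets, choosing one nuisance estimate to minimize the worst case effect of the other appears in Javanmard and Montanari (2014), Hirshberg and Wager (2021) and Cui and Tchetgen Tchetgen (2024). The selection step seeks an approximate fixed point of iterated hard thresholding, see Foucart (2011) and Ndaoud (2020). Our main probabilistic tool is a chain rule in the spirit of Maurer (2016), adapted to two different norms.

Sections 2 and 3 give the model, the assumptions and a deviation inequality. Section 4 treats selection and Section 5 treats estimation. Section 6 contains the lower bounds. The proofs are collected in the appendix.

\section{Model Setup}

Let $x_1,\dots,x_n$ be i.i.d.\ $\mathcal N(0,\Si)$ vectors in $\R^p$. The parameter of interest is $\Th=\Si^{-1}$. We observe
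\begin{equation}\label{model}
z_i=\xi_i\oplus(x_i+w_i),\qquad 1\le i\le n,
\end{equation}
where $\oplus$ is the componentwise product and the two sources of corruption are as follows.

\vspace{1mm}
{\bf Additive noise:} $w_i\sim\mathcal N(0,\Si_w)$.

\vspace{1mm}
{\bf Missing observations:} $\xi_{ij}\sim\mbox{Bernoulli}(1-\rho_j)$, $1\le j\le p$.

\vspace{1mm}
\noi All $x_i$, $w_i$ and $\xi_{ij}$ are independent. Either source may be absent. Let $M_{jl}=(1-\rho_j)(1-\rho_l)$ for $j\ne l$ and $M_{jj}=1-\rho_j$, and let $\ominus$ be componentwise division. For a set $\mathcal I$ of observations,
\[
\Gamma_{\mathcal I}=\Big(|\mathcal I|^{-1}\sum_{i\in\mathcal I}z_iz_i'\Big)\ominus M-\Si_w
\]
is an unbiased estimate of $\Si$.

\begin{Def}{\bf (strong and weak entries)} {\rm Let $\la=C_0\sqrt{\log p/n}$, with $C_0$ as in Theorem \ref{sel}. Put $T_j=\{j\}\cup\{l;\ |\Th_{lj}|>\la\}$. The entry $\Th_{lj}$ is strong if $l\in T_j$ and weak otherwise. Define
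\[
s(\Th)=\max_j|T_j|,\qquad r(\Th)=\max_j\sum_{l\notin T_j}|\Th_{lj}|.
\]}
\end{Def}

\section{Notation, Assumptions and Conventions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. With $\bfe_j$ the coordinate vectors, $\|A\|_1=\max_j\|A\bfe_j\|_1$ and $\|A\|_{2,1}=\sum_j\|A\bfe_j\|$. The Euclidean distance from $x$ to the cube $[-a,a]^p$ is $d_a(x)$. For a random variable $Y$, let $[Y]_q=(\E|Y|^q)^{1/q}$. We fix $m=\lceil5\log p\rceil$, so that $P(|Y|>e[Y]_m)\le p^{-5}$. The $p\times p$ matrix $\GG$ has i.i.d.\ $\mathcal N(0,1)$ entries.

A graph is a symmetric subset $G$ of $\{1,\dots,p\}^2$ containing the diagonal. Let $G_j=\{l;\ (l,j)\in G\}$. The degree of $G$ is $\max_j|G_j|$. The map $P_G$ sets the entries outside $G$ to zero, $\R^G$ is its range, and $P_S$ acts likewise on vectors. If $G$ has degree at most $s$ and $\|u\|,\|v\|\le1$, then $\sum_j|v_j|\,\|P_{G_j}u\|\le\sqrt s$ by the Cauchy--Schwarz inequality. Hence
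\begin{equation}\label{col}
\|P_G(uv')\|_{2,1}\le\sqrt s,\qquad \|P_GA\|\le\sqrt s\,\max_j\|A\bfe_j\|.
\end{equation}
A columnwise contraction is a linear map of $\R^G$ into itself which acts on each column separately, by a matrix of norm at most one.

\vspace{2mm}
\noi{\large\bf Assumptions:}

\vspace{1mm}
\noi{\bf (A1)} The eigenvalues of $\Si$ lie in $[1/K,K]$, for a known constant $K\ge2$.

\noi{\bf (A2)} $\Si_w$ and $\rho_1,\dots,\rho_p$ are known, $\|\Si_w\|\le K$, and $1-\rho_j\ge1/K$ for all $j$.

\noi{\bf (A3)} $p\ge n\ge n_0$, where $n_0$ is sufficiently large in terms of $K$.

\vspace{2mm}
These assumptions are in force throughout. All constants $c,C,c_i,C_i$ are positive and depend only on $K$. Those without an index may change from line to line, and $a\preceq b$ or $b\succeq a$ means $a\le Cb$. Minimizers are chosen measurably, and a procedure that meets an empty feasible set returns zero.

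\vspace{2mm}
\noi{\bf Sample splitting:} Take disjoint sets $\mathcal I_0,\dots,\mathcal I_3$ of $\lfloor n/4\rfloor$ observations each. Let $\delta=1/(2K^2)$ and $L=\lceil2\delta^{-1}\log n\rceil$. Within each of $\mathcal I_0,\mathcal I_1,\mathcal I_2$ form $L$ disjoint folds, of sizes
\[
\nu_t=\big\lfloor n/(16\min\{L,(L-t+1)^2\})\big\rfloor,\qquad 1\le t\le L.
\]
These sizes sum to at most $3n/16$. When the set is clear, $\Gamma_t$ is the estimate of $\Si$ from its $t$th fold and $E_t=\Gamma_t-\Si$. We shall use the bounds
\begin{equation}\label{folds}
\begin{gathered}
\|I-K^{-1}\Si\|\le1-2\delta,\qquad (1-\delta)^L\le n^{-2},\\
\nu_t\ge \frac{cn}{\log n},\qquad\sum_{t\le L}(1-\delta)^{L-t}\nu_t^{-1/2}\le Cn^{-1/2}.
\end{gathered}
\end{equation}

\begin{Def}{\rm A compact set $\cA$ of $p\times p$ matrices is an $(a,b)$-class if the following hold.
\begin{enumerate}
\item $\|A\|\le a$ for all $A\in\cA$.
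\item There are $A^0\in\cA$ and vectors $\psi_{jh}$, $1\le j,h\le p$, of norm at most $b$, such that $(A-A^0)\bfe_j$ lies in the convex hull of $\pm\psi_{j1},\dots,\pm\psi_{jp}$ for all $A\in\cA$ and all $j$.
\end{enumerate}}
\end{Def}

\begin{lem}\label{dev}{\bf (Uniform deviation bound).} Let $E=\Gamma_{\mathcal I}-\Si$, where $|\mathcal I|=\nu\ge s+m$ and $s\ge1$.

(i) Let $G\subseteq\{1,\dots,p\}^2$ have at most $s$ elements in each row. For every fixed matrix $A$, seminorm $f$ and $1\le q\le\nu$,
\[
[f(P_G(EA))]_q\le C\|A\|\nu^{-1/2}[f(\GG)]_q.
\]
In particular, for a fixed vector $x$ and a fixed matrix $Q$ of rank at most $d$,
\begin{equation}\label{vec}
\big[\|QEx\|\big]_q\le C\|Q\|\,\|x\|\sqrt{(d+q)/\nu}.
\end{equation}

(ii) Let $G$ be a graph of degree at most $s$, $\cT$ a columnwise contraction, $\cA$ an $(a,b)$-class and $\|B\|\le1$. Then the seminorm $f_\cA(X)=\sup_{A\in\cA}\|\cT P_G(B'XA)\|$ satisfies
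\[
[f_\cA(\GG)]_m+\sqrt\nu\,[f_\cA(E)]_m\le C\big(a\sqrt{s+\log p}+b\sqrt{s\log p}\big).
\]
\end{lem}

Part (ii) allows all columns of $A$ to be chosen after $E$ is seen, and still loses only the square root of the degree.

\section{Step 1: Model Selection}

The aim of this step is a graph of small degree which omits little $\ell_1$ mass from any column. Only the observations in $\mathcal I_0$ are used. Let $\ka=\la/(4K^2)$ and $\bar s=\lfloor c_0n/(\log p\log n)\rfloor$.

\vspace{2mm}
\noi{\bf Algorithm 1:}

\noi 1. Fix a column $j$. For each $S\subseteq\{1,\dots,p\}$ with $|S|\le\bar s$, start from $\phi_0=0$ and compute
\[
v_t=\phi_{t-1}-K^{-1}(\Gamma_t\phi_{t-1}-\bfe_j),\qquad \phi_t=P_Sv_t,\qquad 1\le t\le L.
\]
Put $\hat v(S)=v_L$.

\noi 2. Let $J(S)$ be the Euclidean distance from $\hat v(S)$ to the set
\[
\mathcal C_S=\{v;\ |v_l|\ge\ka\mbox{ for }l\in S,\ \ |v_l|\le\ka\mbox{ for }l\notin S\}.
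\]
Let $\hat S$ minimize $J$, and put $\hat v^j=\hat v(\hat S)$.

\noi 3. Let $\tilde\Th$ be a symmetric matrix minimizing $\max_jd_\ka(\tilde\Th\bfe_j-\hat v^j)$. Return
\[
\hat G=\{(l,j);\ l=j\mbox{ or }|\tilde\Th_{lj}|>\la/2\}.
\]

\begin{thm}\label{sel}
There are constants $c_0$ and $C_0$ such that, if $s(\Th)\le\bar s$, then with probability (w.p.) at least $1-p^{-3}$,
\[
\mbox{(i)}\ \ \deg(\hat G)\le s(\Th)+Cr(\Th)/\la,\qquad\quad\mbox{(ii)}\ \ \|\Th-P_{\hat G}\Th\|_1\le Cr(\Th).
\]
\end{thm}

\begin{rem}{\rm If $r(\Th)=0$, then (ii) and the proof of (i) show that $\hat G$ is the true graph. In general some strong edges may also be missed, but their total size in each column is $O(r(\Th))$.}
\end{rem}

\section{Step 2: Estimation}

Apart from a side constraint and a final symmetrization, the refit of Kaul et al.\ (2016) on a graph $G$ solves $P_G(\Gamma A-I)=0$ for $A\in\R^G$. Let $\Th^G$ be the solution when $\Gamma$ is replaced by $\Si$ itself. Even this ideal refit can fail.

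\begin{prop}\label{fail}
Let $1\le k\le s/8$, $p\ge sk$ and $s\log p\le cn$, with $c$ small enough. There is a $\Th$ satisfying {\bf (A1)}, with at most $s$ non zero entries per column of which at most $k$ are weak, whose graph $G$ of strong entries satisfies
\[
\|\Th^G-\Th\|\succeq\sqrt{sk\log p/n}.
\]
\end{prop}

For $p=n^2$, $s\approx n^{0.9}$ and $k\approx n^{0.4}$, this error grows faster than $n^{0.15}$, whereas (\ref{rate}) is of order $n^{-0.05}$.

Our estimator rests on the identity
\begin{equation}\label{dr}
A_1'+A_2-A_1'\Si A_2=\Th-(A_1-\Th)'\Si(A_2-\Th).
\end{equation}
We refit twice, holding the entries outside $G$ at candidate values $U$ and $V$, and insert the two fits in the left side. If either candidate is correct, the result is $\Th$ up to noise. So the correct $V$ makes the result independent of $U$. Conversely, any $V$ with this property gives the right answer, since the correct $U$ is among the candidates. The omitted entries never have to be identified.

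Let $G$ be the graph used for fitting and $G_0$ the graph on which $\Th$ is wanted. Let $s$ be the larger of their degrees, and define
\[
e_n(s,r)=\sqrt{\frac{s+\log p}{n}}+r\sqrt{\frac{s\log p}{n}}.
\]

\noi{\bf Algorithm 2:}

\noi 1. For a matrix $U$ with $P_GU=0$, put $\Th_0(U)=U$ and
\begin{equation}\label{iter}
\Th_t(U)=\Th_{t-1}(U)-K^{-1}P_G\big(\Gamma_t\Th_{t-1}(U)-I\big),\qquad1\le t\le L.
\end{equation}
For $k=1,2$, let $A_k(U)$ be $\Th_L(U)$ computed from the folds of $\mathcal I_k$. It is affine in $U$. Put
\[
\Psi(U,V)=P_{G_0}\big(A_1(U)'+A_2(V)-A_1(U)'\,\Gamma_{\mathcal I_3}A_2(V)\big).
\]

\noi 2. For a radius $R$, let $\hat\cU_k=\{U;\ P_GU=0,\ \|U\|_1\le R,\ \|A_k(U)\|\le2K\}$ and
\begin{equation}\label{minmax}
(\hat B_R,\hat V)\in\operatorname*{arg\,min}_{B\in\R^{G_0},\ V\in\hat\cU_2}\ \max_{U\in\hat\cU_1}\|\Psi(U,V)-B\|.
\end{equation}

\noi 3. Choose the radius by Lepski's method. Consider the radii $R=2^i/\sqrt{\log p}$, $i\ge0$, with $e_n(s,R)\le2c_1/\sqrt{\log n}$. Return $\hat B=\hat B_R$ for the smallest of them such that $\|\hat B_R-\hat B_{\tilde R}\|\le2C_1e_n(s,\tilde R)$ for all larger radii $\tilde R$ in this list.

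\begin{thm}\label{est}
There are constants $c_1$ and $C_1$ for which the following holds. Let $G$ and $G_0$ be non random, and let $r=\|\Th-P_G\Th\|_1$. If $e_n(s,r)\le c_1/\sqrt{\log n}$, then w.p. at least $1-p^{-3}$,
\[
\|\hat B-P_{G_0}\Th\|\le Ce_n(s,r).
\]
\end{thm}

Here $r$ may be large, and the omitted entries need be neither sparse nor individually small. When $r\preceq1/\sqrt{\log p}$, they do not affect the rate at all.

We now combine the two steps. Run Algorithm 2 with $G=G_0=\hat G$. Among symmetric matrices with eigenvalues in $[1/K,K]$, let $\hat\Th$ be nearest to $\hat B$ in operator norm. This estimator uses neither $s(\Th)$ nor $r(\Th)$.

\begin{thm}\label{main}
There is a constant $C_2$ such that, if $n\ge C_2\,s(\Th)\log p\log^2n$, then w.p. at least $1-2p^{-3}$,
\[
\|\hat\Th-\Th\|\le C\Big(\sqrt{\frac{s(\Th)+\log p}{n}}+\min\{r(\Th),1\}\Big).
\]
\end{thm}

\begin{rem}{\rm Assumption {\bf (A1)} alone forces $s(\Th)\le1+K^2/\la^2$, which is of order $n/\log p$. The sample size condition strengthens this only by a factor of order $\log^2n$.}
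\end{rem}

If each column has at most $k$ non zero weak entries, then $r(\Th)\le k\la$. This gives the next statement.

\begin{cor}
Let each column of $\Th$ have at most $s$ non zero entries, of which at most $k$ are weak, and let $n\ge C_2s\log p\log^2n$. Then w.p. at least $1-2p^{-3}$,
\[
\|\hat\Th-\Th\|\preceq\begin{cases}\sqrt{(s+\log p)/n}+k\sqrt{\log p/n}\,;&\mbox{in general,}\\[1mm]
\sqrt{(s+\log p)/n}\,;&\mbox{if }k^2\log p\preceq s+\log p.\end{cases}
\]
\end{cor}

The case $k=s$ is the classical rate. The bound is therefore never worse than that of penalized methods, and it is better by a power of $s$ whenever $k\le s^{1-\epsilon}$ for some $\epsilon>0$.

\subsection{Application to large sub-blocks of a sparse precision matrix}

A diagonal block of $\Th$ is the inverse conditional covariance of a group of variables given all the others. Such a block may be estimable when $\Th$ is not. Let $G_0$ be any fixed graph of degree $d$, for instance one containing a $d\times d$ block, and run Algorithm 2 with $G=\hat G$.

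\begin{cor}\label{block}
Let each column of $\Th$ have at most $k\le d$ non zero entries. Then w.p. at least $1-2p^{-3}$,
\[
\|\hat B-P_{G_0}\Th\|\preceq\sqrt{\frac{d+\log p}{n}}+\sqrt d\,\frac{k\log p}{n},
\]
provided the right side is at most $c/\log n$, with $c$ small enough.
\end{cor}

Ren et al.\ (2015) show that an error of order $k\log p/n$ is unavoidable for a single entry. Summing it over a row would give $dk\log p/n$ in place of the last term.

\section{Lower Bounds}

The rates of Theorems \ref{est} and \ref{main} cannot be improved. Below, infima are over all estimators and suprema are restricted to matrices satisfying {\bf (A1)}.

\begin{thm}\label{low}
Let $s\ge1$ be an integer and $r\ge0$. For a small enough $c$, the following hold.

(i) If $s\log p\le cn$, then
\[
\inf_{\hat\Th}\ \sup_{s(\Th)\le s,\ r(\Th)\le r}P\Big(\|\hat\Th-\Th\|\ge c\sqrt{\frac{s+\log p}{n}}+c\min\{r,1\}\Big)\ge\frac14.
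\]

(ii) Let $p\ge n^3$, $s\log^2p\le n$ and $e_n(s,r)\le1$. If the graph $G$ contains $\{1,\dots,s\}^2$, then
\[
\inf_{\hat B}\ \sup_{\|\Th-P_G\Th\|_1\le r}P\big(\|\hat B-P_G\Th\|\ge c\,e_n(s,r)\big)\ge\frac14.
\]
\end{thm}

Algorithm 1 searches over subsets, and the inner problem in (\ref{minmax}) maximizes a convex function. The next result suggests that Theorem \ref{est} has no fast version. It uses the low degree method, see Bandeira, Kunisky and Wein (2020), on a problem of the sparse canonical correlation type studied by Gao, Ma and Zhou (2017).

\begin{thm}\label{comp}
Let $p\ge n^3$, $1\le D\le s\le n$, $\omega=s^{3/4}D^{-1/4}n^{-1/2}$ and $2\omega\le r\le2/\omega$. Let $G$ contain $\{1,\dots,s\}^2$. There is a prior on matrices satisfying {\bf (A1)}, $\|\Th-P_G\Th\|_1\le r$ and $\|P_G\Th-I\|\ge r\omega/16$, such that every polynomial $f$ of degree at most $D$ in $x_1,\dots,x_n$ satisfies
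\[
|\E_1f-\E_0f|\le Cp^{-1/6}\,\mathrm{Var}_0(f)^{1/2}.
\]
Here the index $1$ refers to the mixture under the prior and the index $0$ to $\Th=I$.
\end{thm}

\begin{rem}{\rm Up to logarithms, polynomials of logarithmic degree thus miss changes of size $rs^{3/4}/\sqrt n$, while the corresponding term in Theorem \ref{est} is $rs^{1/2}/\sqrt n$. This is evidence of computational hardness and not a proof of it. We do not know whether the rate of Theorem \ref{main} is attainable in polynomial time. We have also not optimized the dependence on $K$, which includes the dependence on the missing rates.}
\end{rem}

\section{Appendix}

\subsection{Proofs for Section 3}

We use the following known facts, in which $f$ is any seminorm and $q\ge1$.

\vspace{1mm}
\noi{\bf (F1)} If $X$ is a centered Gaussian matrix with $\mathrm{Var}\langle H,X\rangle\le\sigma^2\|H\|_F^2$ for all $H$, then $[f(X)]_q\le\sigma[f(\GG)]_q$, and likewise for rectangular matrices. This is Jensen's inequality, since $\sigma\GG$ has the law of $X$ plus an independent centered Gaussian matrix.

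\noi{\bf (F2)} The supremum of a centered Gaussian process with variances at most $\sigma^2$ exceeds its mean by more than $\sigma x$ w.p. at most $e^{-x^2/2}$. If $Y$ is a standard Gaussian $\nu\times p$ matrix, $g\sim\mathcal N(0,I)$, and $\mathcal X$ lies in the ball of radius $a$, then $\E\sup_{\mathcal X}\|Yx\|\le C(a\sqrt\nu+\E\sup_{\mathcal X}|g'x|)$. These are Gaussian concentration and Chevet's inequality, see Ledoux and Talagrand (1991, Chapter 3).

\noi{\bf (F3)} For a graph of degree at most $s$, $\E\|P_G\GG\|\le C\sqrt{s+\log p}$, see Bandeira and van Handel (2016, Theorem 3.1).

\noi{\bf (F4)} A bounded set $\cH$ of matrices has subsets $\cH_k$, $k\ge0$, with $|\cH_k|\le2^{2^k}$ and $\sup_{H\in\cH}\sum_k2^{k/2}\mathrm{dist}(H,\cH_k)\le C\,\E\sup_{H\in\cH}\langle H,\GG\rangle$, in Frobenius distance. This is the majorizing measure theorem, see Talagrand (2014, Theorem 2.4.1).

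\noi{\bf (F5)} Let $\eta_i$ be independent centered variables with $|\eta_i|\le K$, let $\bar\eta_i$ be independent copies, and let $g_i$ be i.i.d.\ $\mathcal N(0,1)$. For fixed vectors $u_i$ and $u_{il}$,
\[
\Big[f\Big(\sum_{i\ne l}\eta_i\eta_lu_{il}\Big)\Big]_q\preceq\Big[f\Big(\sum_{i\ne l}\eta_i\bar\eta_lu_{il}\Big)\Big]_q,\qquad
\Big[f\Big(\sum_i\eta_iu_i\Big)\Big]_q\preceq\Big[f\Big(\sum_ig_iu_i\Big)\Big]_q.
\]
The first bound is decoupling, see de la Pe\~na and Gin\'e (1999, Theorem 3.1.1). The second follows from symmetrization and contraction, see Ledoux and Talagrand (1991, Chapters 4 and 6).

\begin{lem}\label{chain}
Let $G$ be a graph of degree at most $s$ and $\cH=\{P_G(uv');\ \|u\|,\|v\|\le1\}$. Let $N$ be a random seminorm on $\R^G$ such that, for every fixed $H\in\R^G$ and $x\ge1$,
\[
P\big(N(H)>\tau\|H\|_{2,1}+\sigma x\|H\|_F\big)\le e^{-x^2/2}.
\]
Then $[\sup_\cH N]_m\le C(\sigma\sqrt{s+\log p}+\tau\sqrt s)$.
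\end{lem}

\pf{Lemma \ref{chain}} We may assume $\sigma,\tau>0$. Take $\cH_k$ from (F4) and put $a_k=2^k\sigma^2/\tau^2$. For $H\in\cH$, obtain $\pi_kH$ from a nearest point of $\cH_k$ by keeping only its $\lfloor a_k\rfloor$ longest columns. Let $\gamma_k(H)$ be the Frobenius distance from $H$ to the matrices with at most $a_k$ non zero columns. Since $\gamma_k$ is 1-Lipschitz,
\[
\|H-\pi_kH\|_F\le2\,\mathrm{dist}(H,\cH_k)+\gamma_k(H).
\]
If $h_1\ge h_2\ge\cdots$ are the column norms of $H$, then
\[
\sum_k\sqrt{a_k}\,\gamma_k(H)=\sum_k\sqrt{a_k}\Big(\sum_{j>a_k}h_j^2\Big)^{1/2}\le4\sum_jh_j.
\]
Indeed, the middle expression is sublinear in $h$, so it suffices to check a sequence of $i$ ones followed by zeros. For that sequence it is at most $\sqrt i\sum_{a_k<i}\sqrt{a_k}\le4i$. Together with (\ref{col}), (F3) and (F4), this gives
\begin{equation}\label{sum}
\sigma\sum_k2^{k/2}\|H-\pi_kH\|_F\le C\sigma\sqrt{s+\log p}+4\tau\sqrt s.
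\end{equation}

Choose $k_0$ with $m\le2^{k_0}<2m$. Put $\Delta_{k_0}=\pi_{k_0}H$ and $\Delta_k=\pi_kH-\pi_{k-1}H$ for $k>k_0$, so that $H=\sum_{k\ge k_0}\Delta_k$. As $H$ varies, $\Delta_k$ takes at most $2^{2^{k+1}}$ values. It has at most $2a_k$ non zero columns, so $\tau\|\Delta_k\|_{2,1}\le2\sigma2^{k/2}\|\Delta_k\|_F$. Let $Z$ be the supremum of $N(\Delta_k)/(\sigma2^{k/2}\|\Delta_k\|_F)$ over $k\ge k_0$ and all non zero values of $\Delta_k$. For $x\ge4$,
\[
P(Z>2+x)\le\sum_{k\ge k_0}2^{2^{k+1}}e^{-x^22^k/2}\le e^{-mx^2/4}.
\]
Hence $[Z]_m\le C$. Finally, since $\|H\|_F\le1$,
\[
N(H)\le Z\sigma\sum_{k\ge k_0}2^{k/2}\|\Delta_k\|_F\le Z\sigma\Big(\sqrt{2m}+3\sum_k2^{k/2}\|H-\pi_kH\|_F\Big),
\]
and (\ref{sum}) gives the claim. \eop

\pf{Lemma \ref{dev}} Write $\varepsilon=a\sqrt{s+\log p}+b\sqrt{s\log p}$.

\vspace{1mm}
\noi{\bf Gaussian noise.} Let $X=\sum_ig_iy_i'$, where the $y_i'$ are the rows of a fixed matrix $Y$, and the $g_i$ are independent centered Gaussian vectors with covariance at most $I$. Let $\mathcal X_l$ be the set of vectors $Ah$ with $A\in\cA$, $\|h\|\le1$ and $h$ supported on the $l$th row of $G$. Put
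\[
\alpha=\max_l\sup_{x\in\mathcal X_l}\|Yx\|,\qquad\beta=\max_{j,h}\|Y\psi_{jh}\|.
\]
For $H\in\R^G$, let $\tilde H\in\R^G$ be its image under the adjoint of $\cT$, and let $N(H)=\sup_{A\in\cA}|\langle\tilde H,B'XA\rangle|$. Then $f_\cA(X)=\sup_\cH N$. Since $\langle\tilde H,B'XA\rangle=\sum_ig_i'B\tilde HA'y_i$,
\begin{equation}\label{var}
\mathrm{Var}\langle\tilde H,B'XA\rangle\le\sum_i\|\tilde HA'y_i\|^2=\sum_l\|YA\tilde H'\bfe_l\|^2\le\alpha^2\|H\|_F^2.
\end{equation}
Moreover,
\[
N(H)\le|\langle\tilde H,B'XA^0\rangle|+\sum_j\max_h|(B\tilde H\bfe_j)'X\psi_{jh}|.
\]
The Gaussian variables in the $j$th maximum have standard deviation at most $\beta\|H\bfe_j\|$. Thus $\E N(H)\le\alpha\|H\|_F+2\beta\sqrt{\log p}\,\|H\|_{2,1}$. By (\ref{var}) and (F2), Lemma \ref{chain} applies with $\sigma=2\alpha$ and $\tau=2\beta\sqrt{\log p}$, and yields
\begin{equation}\label{gauss}
[f_\cA(X)]_m\le C\big(\alpha\sqrt{s+\log p}+\beta\sqrt{s\log p}\big).
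\end{equation}
Taking $Y=I$ gives $[f_\cA(\GG)]_m\le C\varepsilon$.

\vspace{1mm}
\noi{\bf Decomposition of $E$.} Let $\Lambda=\Si+\Si_w$, $\zeta_{ij}=\xi_{ij}/(1-\rho_j)$ and $y_i=\zeta_i\oplus(x_i+w_i)$. From now on $Y$ has rows $y_i'$, $i\in\mathcal I$. Given the $\xi_i$, the $y_i$ are independent centered Gaussian vectors with covariances $\Lambda_i=\Lambda\oplus\zeta_i\zeta_i'$, and $\|\Lambda_i\|\le2K^3$. Let $D_i=\mathrm{diag}(\zeta_i)-I$, and let $\Lambda^o$ be the off diagonal part of $\Lambda$. Since $(1-\rho_j)\zeta_{ij}^2=\zeta_{ij}$, we have $E=F_1-F_2+F_3$, where
\[
F_1=\frac1\nu\sum_i(y_iy_i'-\Lambda_i),\qquad F_2=\mathrm{diag}\big(\rho_j(F_1)_{jj}\big),
\]
\[
F_3=\frac1\nu\sum_i(D_i\Lambda+\Lambda^oD_i+D_i\Lambda^oD_i).
\]
We decouple $F_1$ as in Levina and Vershynin (2012). Given the $\xi_i$, let $\bar y_i$ be independent copies of the $y_i$, and put $\bar F=\nu^{-1}\sum_i\bar y_iy_i'$. By rotation invariance, $y_iy_i'-\bar y_i\bar y_i'$ has the law of $y_i\bar y_i'+\bar y_iy_i'$. Jensen's inequality then gives $[f(F_1)]_q\le2[f(\bar F)]_q$ for every seminorm $f$.

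\vspace{1mm}
\noi{\bf The term $F_1$.} The set $\mathcal X_l$ lies in the ball of radius $a$, and
\[
\E\sup_{\mathcal X_l}|g'x|\le a\sqrt s+\sqrt s\,\E\max_{j,h}|g'\psi_{jh}|\le C\varepsilon.
\]
Apply (F1) given the $\xi_i$, then (F2) and a union bound. For $q\le\nu$ this gives
\begin{equation}\label{ab}
[\alpha]_q\le C(a\sqrt\nu+\varepsilon),\qquad[\beta]_q\le Cb\sqrt\nu,\qquad\big[\max_j\|Y\bfe_j\|\big]_q\le C\sqrt\nu.
\end{equation}
Now apply (\ref{gauss}) to $\bar F$ given the $\xi_i$ and $Y$. As $\nu\ge s+\log p$, we get $[f_\cA(F_1)]_m\le C\varepsilon/\sqrt\nu$.

For part (i), take $\cA=\{A\}$, $a=\|A\|$, $b=0$, and let $B$ and $\cT$ be identities. The bounds (\ref{var}) and (\ref{ab}) use only the row counts of $G$. Applying (F1) conditionally gives $[f(P_G(F_1A))]_q\le C\|A\|\nu^{-1/2}[f(\GG)]_q$.

\vspace{1mm}
\noi{\bf The terms $F_2$ and $F_3$.} We claim that for every seminorm $f$ and $q\le\nu$,
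\begin{equation}\label{f23}
[f(F_2)]_q+[f(F_3)]_q\le C\nu^{-1/2}[f(\GG)]_q.
\end{equation}
In $F_2$ we may replace $F_1$ by $\bar F$, at the cost of a factor 2. The resulting matrix is conditionally Gaussian, and its inner product with $H$ has variance at most $C\nu^{-2}\max_j\|Y\bfe_j\|^2\|H\|_F^2$. So (F1) and (\ref{ab}) apply.

In $F_3$, use (F5) to replace the last $D_i$ by an independent copy, and condition on that copy. Up to transposition, each of the three sums then has the form $\nu^{-1}\sum_iD_iQ_i$, with fixed matrices $Q_i$ whose rows have norm at most $C$. Use (F5) again to replace the diagonal entries of the $D_i$ by standard normal variables. The inner product with $H$ then has variance $\nu^{-2}\sum_{i,j}(\bfe_j'HQ_i'\bfe_j)^2\le C\|H\|_F^2/\nu$, and (F1) proves (\ref{f23}).

Taking $f=f_\cA$ in (\ref{f23}) completes (ii). Taking the seminorm $X\mapsto f(P_G(XA))$, and applying (F1) to $P_G(\GG A)$, completes (i). Finally, (\ref{vec}) is the case $G=\{1,\dots,p\}\times\{1\}$, $A=x\bfe_1'$ and $f(X)=\|QX\bfe_1\|$. \eop

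\subsection{Proofs for Section 4}

\pf{Theorem \ref{sel}} Fix $j$, and write $\theta=\Th\bfe_j$, $T=T_j$, $r=r(\Th)$ and $\ka_1=\ka/(14K^2)$. Since $\bar s\ge1$ and $n\ge n_0$, we have $\la<1/K\le\theta_j$. So $|\theta_l|>\la$ on all of $T$. The weak part $w=P_{T^c}\theta$ satisfies $\|w\|_1\le r$ and $\|w\|^2\le r\la$.

For a set $S$, let $\theta^S$ be the vector supported on $S$ with $P_S(\Si\theta^S-\bfe_j)=0$. Then $\|\theta^S\|\le K$. Put
\[
h=\theta^S-\theta,\qquad v(S)=\theta^S-K^{-1}\Si h=\theta+(I-K^{-1}\Si)h,\qquad \zeta(S)=\hat v(S)-v(S).
\]
Note that $P_S\Si h=0$, so that $P_Sv(S)=\theta^S$.

\vspace{1mm}
\noi{\bf The stochastic error.} The recursion in Algorithm 1 gives
\begin{equation}\label{srec}
v_t-v(S)=(I-K^{-1}\Si)(\phi_{t-1}-\theta^S)-K^{-1}E_t\phi_{t-1},\qquad\phi_t-\theta^S=P_S(v_t-v(S)),
\end{equation}
where $E_t$ is independent of $\phi_{t-1}$. Let $q\le6m\bar s$ and $\chi_t=[\|\phi_t-\theta^S\|]_q$. If $c_0$ is small, (\ref{vec}) and (\ref{folds}) yield $\chi_t\le(1-2\delta)\chi_{t-1}+\delta(K+\chi_{t-1})$. Hence $\chi_t\le K$ for all $t$. Unroll (\ref{srec}) and apply (\ref{vec}) to each term. For any index set $A$,
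\[
\big[\|P_A\zeta(S)\|\big]_q\le Kn^{-2}+C\sum_t(1-2\delta)^{L-t}\sqrt{(|A|+q)/\nu_t}\le C\sqrt{(|A|+q)/n}.
\]
There are at most $(2p)^d$ pairs $(S,A)$ with $|S\triangle T|+|A|=d$. For $1\le d\le3\bar s$, use Markov's inequality with $q=2md$. A union bound shows that w.p. at least $1-p^{-3}$, for all $j$ and all $S,A$ of size at most $\bar s$,
\[
\|P_A\zeta(S)\|^2\le C\,(|A|+|S\triangle T|)\log p/n.
\]
Splitting a larger $A$ into at most $2|A|/\bar s$ pieces extends this to all $A$, with $6C$ in place of $C$. Choose $C_0$ so that $6C\log p/n\le\ka_1^2/2$, and take $A=\{l;\ |\zeta_l(S)|>\ka_1\}$. Since $\ka_1^2|A|\le\|P_A\zeta(S)\|^2$, we obtain
\begin{equation}\label{zeta}
d_{\ka_1}(\zeta(S))\le\|P_A\zeta(S)\|\le\ka_1|S\triangle T|^{1/2}.
\end{equation}
The rest of the argument is deterministic on this event.

\vspace{1mm}
\noi{\bf The value of $J$ at $T$.} For $S=T$, (\ref{zeta}) says that $\|\zeta(T)\|_\infty\le\ka_1$, so $P_T\theta+\zeta(T)\in\mathcal C_T$. The vector $\theta^T$ minimizes $(x-\theta)'\Si(x-\theta)$ among vectors supported on $T$, so $\|h\|\le K\|w\|$. Therefore
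\begin{equation}\label{JT}
J(\hat S)\le J(T)\le\|w\|+\|h\|\le(1+K)\sqrt{r\la}.
\end{equation}

\noi{\bf The error at $\hat S$.} Now take $S=\hat S$, $d=|S\triangle T|$ and $\eta=J(S)+\ka_1\sqrt d$. By (\ref{zeta}), $v(S)$ is within distance $\eta$ of a vector whose entries have size at least $\ka/2$ on $S$ and at most $2\ka$ off $S$. Off $S$ we have $h=-\theta$ and $v(S)=-K^{-1}\Si h$. Hence
\[
K^{-2}\|h\|^2\le K^{-1}h'\Si h=\sum_{l\notin S}\theta_lv_l(S)\le2\ka\big(r+\|h\|^2/\la\big)+\eta\|h\|.
\]
As $\la=4K^2\ka$, this gives $\|h\|\le\sqrt{r\la}+2K^2\eta$.

Next, $\la|T\setminus S|^{1/2}\le\|h\|$. On $S\setminus T$ we have $v(S)=w+h$, so $(\ka/2)|S\setminus T|^{1/2}\le\sqrt{r\la}+\|h\|+\eta$. These bounds give
\[
\ka\sqrt d\le5\sqrt{r\la}+7K^2\eta=5\sqrt{r\la}+7K^2J(S)+\ka\sqrt d/2.
\]
By (\ref{JT}), both $\ka\sqrt d$ and $\|h\|$ are at most $C\sqrt{r\la}$. Thus
\[
d_\ka(\hat v^j-\theta)\le\|h\|+\ka_1\sqrt d\le C\sqrt{r\la}.
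\]

\noi{\bf Symmetrization.} The matrix $\Th$ is a competitor in step 3. Hence, for every $j$,
\begin{equation}\label{exc}
\sum_l\big(|\tilde\Th_{lj}-\Th_{lj}|-2\ka\big)_+^2\le Cr\la,\qquad\mbox{where }2\ka\le\la/8.
\end{equation}
At most $|T_j|+4r/\la$ entries of column $j$ exceed $\la/4$ in size. Any other selected entry contributes at least $(\la/8)^2$ to (\ref{exc}). This proves (i). A strong entry that is not selected contributes at least $\Th_{lj}^2/16\ge\la|\Th_{lj}|/16$. So these entries have $\ell_1$ norm at most $Cr$, which proves (ii). \eop

\subsection{Proofs for Section 5}

\pf{Proposition \ref{fail}} Let $d$ be the power of two in $(s/8,s/4]$. Take a set $\mathcal J$ of $d$ nodes and a set $\mathcal V$ of $d$ other nodes. For each $j\in\mathcal J$ take one further node $j^*$ and $k$ further nodes, its leaves. Let $f_j$ be the unit vector equal to $k^{-1/2}$ on these leaves. Let $h_j\in\{\pm1\}^{\mathcal V}$, $j\in\mathcal J$, be the columns of a Sylvester--Hadamard matrix. Each has at least $d/2$ positive entries.

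Let $A_0$ have entries $\pm c/\sqrt d$ at the positions $(i,j)\in\mathcal V\times\mathcal J$ with $h_{ij}=1$, and zeros elsewhere. A $d\times d$ matrix with independent random signs on any pattern has expected norm $O(\sqrt d)$, so we can arrange $\|A_0\|\le1$. Put
\[
\bar A=A_0+\sum_{j\in\mathcal J}(f_j+h_j/\sqrt d)\,\bfe_{j^*}',\qquad A=\bar A+\bar A',\qquad W=\sqrt k\la\sum_{j\in\mathcal J}(f_j\bfe_j'+\bfe_jf_j'),
\]
and $\Th=I-\alpha A-W$, with $\alpha$ a small absolute constant. We have $\|A\|\le6$. When $s\log p/n$ is small enough, $\|W\|=\sqrt k\la\le\alpha^3$ and all non zero entries of $\alpha A$ are strong. The entries of $W$ are weak. Hence $\Th$ has the required spectrum and sparsity.

For $j\in\mathcal J$, the set $S=G_j$ consists of $j$ and the positive positions of $h_j$. The equation $\Si\Th\bfe_j=\bfe_j$ shows that
\[
P_S(\Th-\Th^G)\bfe_j=\sqrt k\la\,\Si_{SS}^{-1}P_S\Si f_j.
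\]
Now $Af_j=\bfe_{j^*}$ and $A^2f_j=f_j+h_j/\sqrt d$. The Neumann series gives $P_S\Si f_j=\alpha^2P_Sh_j/\sqrt d+O(\alpha^3)$ and $\Si_{SS}^{-1}=I+O(\alpha)$, with remainders measured in $\|\cdot\|$. Let $u$ and $v$ be the positive unit vectors that are constant on $\mathcal V$ and on $\mathcal J$, and zero elsewhere. The column $(\Th-\Th^G)\bfe_j$ vanishes on $\mathcal V\setminus S$. For small $\alpha$ we therefore get $u'(\Th-\Th^G)\bfe_j\ge\alpha^2\sqrt k\la/4$. Summing over $j$ gives $u'(\Th-\Th^G)v\ge\alpha^2\sqrt{dk}\,\la/4$. \eop

\vspace{2mm}
The proof of Theorem \ref{est} needs a uniform analysis of (\ref{iter}). For $P_GU=0$, let $\Th^*(U)$ be the unique matrix that equals $U$ outside $G$ and satisfies $P_G(\Si\Th^*(U)-I)=0$. It is affine in $U$. For $U_0=\Th-P_G\Th$ we have $\Th^*(U_0)=\Th$. Given $R\ge r$, the non random compact set
\[
\cU=\{U;\ P_GU=0,\ \|U\|_1\le R,\ \|\Th^*(U)\|\le4K\}
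\]
contains $U_0$.

\begin{lem}\label{refit}
Let $R\ge r$ and $e_n(s,R)\le2c_1/\sqrt{\log n}$, with $c_1$ small enough.

(i) The variable $a=\sup_\cU\|\Th_L(U)-\Th^*(U)\|$ satisfies $[a]_m\le Ce_n(s,R)$.

(ii) The set $\{\Th_L(U);\ U\in\cU\}$ is a $(4K+a,2Rb)$-class, where $[b]_m\le C$.

(iii) $\Th_L(U_0)-\Th=\Delta_0+\Delta_1$, where $\Delta_0$ is non random with $\|\Delta_0\|\le Cn^{-3/2}$, and $[f(\Delta_1)]_m\le Cn^{-1/2}[f(\GG)]_m$ for every seminorm $f$.
\end{lem}

\pf{Lemma \ref{refit}} For small $c_1$, every fold has $\nu_t\ge s+m$, so Lemma \ref{dev} applies to it. For $h\notin G_j$ define
\[
\psi^0_{jh}=\bfe_h,\qquad\psi^t_{jh}=\psi^{t-1}_{jh}-K^{-1}P_{G_j}\Gamma_t\psi^{t-1}_{jh},
\]
and let $b_t=\max_{j,h}\|\psi^t_{jh}\|$. By linearity,
\[
\big(\Th_t(U)-\Th_t(U_0)\big)\bfe_j=\sum_{h\notin G_j}(U-U_0)_{hj}\,\psi^t_{jh}.
\]
Put $D_t(U)=\Th_t(U)-\Th^*(U)\in\R^G$ and $a_t=\sup_\cU\|D_t(U)\|$. Then $\cA_t=\{\Th_t(U);\ U\in\cU\}$ is a $(4K+a_t,2Rb_t)$-class, determined by the first $t$ folds.

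The vector $\psi^t_{jh}-\bfe_h$ is supported on $G_j$. By (\ref{vec}), for small $c_1$, the numbers $\chi_t=[\|\psi^t_{jh}-\bfe_h\|]_m$ satisfy $\chi_t\le(1-2\delta)\chi_{t-1}+1+\delta(1+\chi_{t-1})$. Hence $\chi_t\le2/\delta$ and $[b_t]_m\le p^{2/m}(1+2/\delta)\le C$. This proves (ii).

Let $\cR H=P_G(H-K^{-1}\Si H)$ for $H\in\R^G$. Then $\cR/(1-2\delta)$ is a columnwise contraction, and (\ref{iter}) gives
\begin{equation}\label{unroll}
D_t(U)=\cR^tD_0(U)-K^{-1}\sum_{i\le t}\cR^{t-i}P_G\big(E_i\Th_{i-1}(U)\big).
\end{equation}
For $U\in\cU$, the columns of $D_0(U)=-P_G\Th^*(U)$ have norm at most $4K$. By (\ref{col}), $\|\cR^tD_0(U)\|\le4K\sqrt s(1-2\delta)^t$. Apply Lemma \ref{dev}(ii) to the $i$th summand, conditionally on the earlier folds and with the class $\cA_{i-1}$. This yields
\[
[a_t]_m\le4K\sqrt s(1-2\delta)^t+\sum_{i\le t}(1-2\delta)^{t-i}\epsilon_i\big(1+[a_{i-1}]_m\big),
\]
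where $\epsilon_i=Ce_n(s,R)\sqrt{n/\nu_i}\le\delta$ for small $c_1$. Call the right side $\bar a_t$. Then
\[
\bar a_t\le(1-2\delta)\bar a_{t-1}+\epsilon_t(1+\bar a_{t-1})\le(1-\delta)\bar a_{t-1}+\epsilon_t,
\]
and so
\begin{equation}\label{at}
[a_t]_m\le4K\sqrt s(1-\delta)^t+\sum_{i\le t}(1-\delta)^{t-i}\epsilon_i\le4K\sqrt s(1-\delta)^t+1.
\end{equation}
The first inequality at $t=L$, with (\ref{folds}), proves (i).

For (iii), take $U=U_0$ and $t=L$ in (\ref{unroll}). Let $\Delta_0=\cR^LD_0(U_0)$, whose norm is at most $4K\sqrt s\,n^{-2}$, and let $\Delta_1$ be the rest. By (F1), $[f(\cR^kP_G\GG)]_m\le(1-2\delta)^k[f(\GG)]_m$. Thus Lemma \ref{dev}(i) gives
\[
[f(\Delta_1)]_m\le C\sum_{i\le L}(1-2\delta)^{L-i}\nu_i^{-1/2}\big(4K+[a_{i-1}]_m\big)[f(\GG)]_m.
\]
Since $1-2\delta\le(1-\delta)^2$, (\ref{at}) shows that $(1-2\delta)^{L-i}(4K+[a_{i-1}]_m)\le C(1-\delta)^{L-i}$. Now use (\ref{folds}). \eop

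\pf{Theorem \ref{est}} First fix a radius $R\ge r$ from the list in step 3. Let $a^{(k)},b^{(k)}$ be the variables of Lemma \ref{refit} for $A_k$. Define
\[
Z_1=\sup_{U\in\cU}\|\Psi(U,U_0)-P_{G_0}\Th\|,\qquad Z_2=\sup_{V\in\cU}\|\Psi(U_0,V)-P_{G_0}\Th\|.
\]
We claim that
\begin{equation}\label{Z}
[Z_1]_m+[Z_2]_m\le Ce_n(s,R).
\end{equation}
As $G_0$ is symmetric, transposing and exchanging $\mathcal I_1$ with $\mathcal I_2$ shows that $Z_1$ and $Z_2$ have the same law. With $E=\Gamma_{\mathcal I_3}-\Si$, the identity (\ref{dr}) gives
\begin{align*}
Z_2&\le\sup_{V\in\cU}\big\|P_{G_0}\big(A_1(U_0)'EA_2(V)\big)\big\|+\sup_{V\in\cU}\big\|P_{G_0}\big((A_1(U_0)-\Th)'\Si(A_2(V)-\Th)\big)\big\|\\
&=(I)+(II).
\end{align*}
For (I), condition on $\mathcal I_1$ and $\mathcal I_2$ and apply Lemma \ref{dev}(ii) on $G_0$. By the independence of $A_1$ and $A_2$, and by Lemma \ref{refit},
\[
[(I)]_m\le\frac C{\sqrt n}\,[K+a^{(1)}]_m\Big([4K+a^{(2)}]_m\sqrt{s+\log p}+R\,[b^{(2)}]_m\sqrt{s\log p}\Big)\le Ce_n(s,R).
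\]
For (II), condition on $\mathcal I_2$. The set $\cA=\{\Si(A_2(V)-\Th);\ V\in\cU\}$ is a $(K(5K+a^{(2)}),2KRb^{(2)})$-class. With the seminorm $f(X)=\sup_\cA\|P_{G_0}(X'A)\|$, we have $(II)\le f(\Delta_0)+f(\Delta_1)$. By (\ref{col}),
\[
f(\Delta_0)\le\sqrt s\,\|\Delta_0\|\sup_\cA\|A\|\le Cn^{-1}(1+a^{(2)}).
\]
By Lemma \ref{refit}(iii), the conditional $m$th moment norm of $f(\Delta_1)$ is at most $Cn^{-1/2}[f(\GG)]_m$. Since $\GG'$ has the law of $\GG$, Lemma \ref{dev}(ii) bounds this by $C(1+a^{(2)}+b^{(2)})e_n(s,R)$. Taking moments over $\mathcal I_2$ proves (\ref{Z}).

Consequently, w.p. at least $1-4p^{-5}$, we have $Z_1+Z_2\le C_1e_n(s,R)$ and $a^{(1)},a^{(2)}\le K$. On this event,
\[
U_0\in\hat\cU_k\subseteq\cU,\qquad k=1,2.
\]
The first relation holds because $\|A_k(U_0)\|\le K+a^{(k)}$. For the second, suppose that $U\in\hat\cU_k\setminus\cU$. The segment from $U_0$ to $U$ lies in the convex set $\hat\cU_k$, and it contains a point where $\|\Th^*\|=4K$. That point belongs to $\cU$, so $\|A_k\|\ge3K$ there, which is a contradiction.

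The pair $(B,V)=(P_{G_0}\Th,U_0)$ is feasible in (\ref{minmax}), so the minimum is at most $Z_1$. Since $U_0\in\hat\cU_1$ and $\hat V\in\cU$,
\begin{equation}\label{fixed}
\|\hat B_R-P_{G_0}\Th\|\le\|\hat B_R-\Psi(U_0,\hat V)\|+\|\Psi(U_0,\hat V)-P_{G_0}\Th\|\le Z_1+Z_2\le C_1e_n(s,R).
\end{equation}

The list has at most $n\le p$ radii. So (\ref{fixed}) holds for all of its radii $R\ge r$, w.p. at least $1-p^{-3}$. Let $R^*$ be the smallest number $2^i/\sqrt{\log p}$, $i\ge0$, that is at least $r$. Then $e_n(s,R^*)\le2e_n(s,r)$, so $R^*$ is in the list. By (\ref{fixed}) it passes the test in step 3. The selected radius is therefore at most $R^*$, and
\[
\|\hat B-P_{G_0}\Th\|\le\|\hat B-\hat B_{R^*}\|+C_1e_n(s,R^*)\le6C_1e_n(s,r).
\]
\eop

\pf{Theorem \ref{main}} Write $s=s(\Th)$ and $r=r(\Th)$. Since $\|\hat\Th-\Th\|\le K$ always, we may assume $r\le1$. For large $C_2$ we have $s\le\bar s$. Condition on $\mathcal I_0$, on the event of Theorem \ref{sel}. Then $\hat s=\deg(\hat G)\le s+Cr/\la$ and $\hat r=\|\Th-P_{\hat G}\Th\|_1\le Cr$. The sample size condition gives
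\[
e_n(\hat s,\hat r)^2\le C\,\frac{\hat s\log p}n\le C\Big(\frac{s\log p}n+\la\Big)\le\frac{C}{\sqrt{C_2}\,\log n}.
\]
So Theorem \ref{est} applies when $C_2$ is large. The matrix $\Th-P_{\hat G}\Th$ is symmetric, so its operator norm is at most $\hat r$. Therefore
\[
\|\hat\Th-\Th\|\le2\|\hat B-\Th\|\le Ce_n(\hat s,\hat r)+2\hat r\le C\Big(\sqrt{\frac{s+\log p}n}+\sqrt{\frac r{\la n}}+r\Big).
\]
The middle term is at most $r+1/(\la n)\le r+Cn^{-1/2}$. \eop

\pf{Corollary \ref{block}} Here $s(\Th)\le k\le\bar s$ and $r(\Th)\le k\la$. By Theorem \ref{sel}, $\deg(\hat G)\le Ck\le Cd$ and $\|\Th-P_{\hat G}\Th\|_1\le Ck\la$. Apply Theorem \ref{est} conditionally on $\mathcal I_0$. \eop

\subsection{Proofs for Section 6}

The $z_i$ can be simulated from the $x_i$, so it suffices to prove Theorem \ref{low} for uncorrupted data. Both theorems use a rotated form of the construction of Ren et al.\ (2015), which we describe first.

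Let $p\ge n^3$, $s\le n$ and $\{1,\dots,s\}^2\subseteq G$. Suppose that $\beta>0$ satisfies
\begin{equation}\label{beta}
4\sqrt s\beta\le r,\qquad r\sqrt s\beta\le1,\qquad4n\beta^2\ge1.
\end{equation}
Put $k=\lfloor r\sqrt s/(4\beta)\rfloor$. Then $1\le k\le n$ and $r\sqrt s\beta/8\le k\beta^2\le\min\{1,r\}/4$. Let $u$ have independent uniform entries $\pm s^{-1/2}$ on $\{1,\dots,s\}$, and zeros elsewhere. Independently, let $b$ equal $\beta$ on a uniformly random set of $k$ other coordinates, and zero elsewhere. Take $\Si=I+A$ with $A=ub'+bu'$. Then $\|A\|\le1/2$ and
\[
\Th=I+(1-\|b\|^2)^{-1}\big(\|b\|^2uu'-ub'-bu'+bb'\big).
\]
It follows that
\begin{equation}\label{sep}
\begin{gathered}
\|\Th-P_G\Th\|_1\le\tfrac43\max\big\{k\beta/\sqrt s,\ \sqrt s\beta+k\beta^2\big\}\le r,\\
\|P_G\Th-I\|\ge u'(\Th-I)u\ge k\beta^2\ge r\sqrt s\beta/8.
\end{gathered}
\end{equation}
Let $\mathcal L_A$ be the likelihood ratio of the sample against $\Si=I$. Let $(\tilde u,\tilde b,\tilde A)$ be an independent draw, and let $Q$ be the size of the overlap of the supports of $b$ and $\tilde b$. A Gaussian integral gives
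\begin{equation}\label{lr}
\E_0(\mathcal L_A\mathcal L_{\tilde A})=\det(I-A\tilde A)^{-n/2}=\big(1-\beta^2Q\,u'\tilde u\big)^{-n}.
\end{equation}
With $\vartheta=k^2/(p-s)\le2p^{-1/3}$, we have $P(Q\ge i)\le\vartheta^i/i!$. Hence
\begin{equation}\label{mgf}
\E\big(e^{xQ}1_{\{Q\ge1\}}\big)\le\exp(\vartheta e^x)-1,\qquad x\ge0.
\end{equation}

\pf{Theorem \ref{low}} For two precision matrices with eigenvalues in $[1/2,2]$, the Kullback--Leibler divergence between the samples is at most $Cn\|\Th-\tilde\Th\|_F^2$. We apply Fano's inequality, see Tsybakov (2009, Chapter 2), to three families. The constant $\gamma>0$ is small.

(a) The $p$ matrices $I+\gamma\sqrt{\log p/n}\,\bfe_j\bfe_j'$ are $\gamma\sqrt{\log p/n}$ apart, and have divergences at most $C\gamma^2\log p$.

(b) Take $I+\bfe_1x'+x\bfe_1'$, with $x_l=2\la\pm\gamma/\sqrt n$ for $2\le l\le s$ and $x_l=0$ otherwise. Here $\|x\|\le1/2$ because $s\log p/n$ is small. The Varshamov--Gilbert bound gives $e^{cs}$ such matrices that are $c\gamma\sqrt{s/n}$ apart, with divergences at most $C\gamma^2s$. This family is needed only for $s\ge\log p$, and then $s$ is large.

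(c) Take $I+\gamma\min\{r,1\}vv'$, where $v$ ranges over $e^{cp}$ points of $\{\pm p^{-1/2}\}^p$ whose pairwise inner products are at most $1/2$ in size. These matrices are at least $\gamma\min\{r,1\}/2$ apart, and have divergences at most $C\gamma^2n\le C\gamma^2p$.

All three families satisfy $s(\Th)\le s$ and $r(\Th)\le r$. Using the one with the largest separation proves (i).

For (ii), families (a) and (b) lie in $\R^G$ and give the first term of $e_n(s,r)$. Let $\beta^2=\log p/(8n)$. If $r<4\sqrt s\beta$, the second term is at most $2s\log p/n\le2\sqrt{s/n}$, and we are done. Otherwise (\ref{beta}) holds. As $\beta^2Q\le1/4$, (\ref{lr}) and (\ref{mgf}) bound the $\chi^2$ divergence of the mixture from the null by
\[
\E e^{2n\beta^2Q}-1\le\exp\big(2p^{-1/12}\big)-1.
\]
For $n\ge n_0$ the total variation distance is therefore below $1/2$. Le Cam's two point argument and (\ref{sep}) give the second term. \eop

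\pf{Theorem \ref{comp}} Take $\beta^2=\sqrt{s/D}/(4n)$. Then $\sqrt s\beta=\omega/2$, so (\ref{beta}) holds, and (\ref{sep}) gives the stated properties of the prior.

The Ornstein--Uhlenbeck operator with correlation $\theta$ maps $\mathcal L_A$ to $\mathcal L_{\theta^2A}$, and multiplies the Hermite component of degree $i$ by $\theta^i$. Replace $A$ by $\theta^2A$ in (\ref{lr}) and compare coefficients of $\theta$. This shows that the projection $\mathcal L^{\le D}$ of the mixture likelihood ratio on polynomials of degree at most $D$ satisfies
\[
\E_0(\mathcal L^{\le D}-1)^2=\sum_{1\le i\le D/2}\binom{n+i-1}{i}\beta^{2i}\,\E(Q^i)\,\E(u'\tilde u)^i.
\]
The binomial coefficient is at most $(2n)^i/i!$. By (\ref{mgf}) with $x=1$, $\E(Q^i)\le C\vartheta\,i!$. By Khintchine's inequality, $\E|u'\tilde u|^i\le(D/s)^{i/2}$. Since $2n\beta^2\sqrt{D/s}=1/2$, the sum is at most $C\vartheta\le Cp^{-1/3}$. The claim follows by applying the Cauchy--Schwarz inequality to $\E_1f-\E_0f=\E_0\big((\mathcal L^{\le D}-1)(f-\E_0f)\big)$. \eop

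\section*{References}
\begin{enumerate}
\item Bandeira, A.S., Kunisky, D. and Wein, A.S. (2020). Computational hardness of certifying bounds on constrained PCA problems. {\it Proc. 11th Innovations in Theoretical Computer Science Conference}.

\item Bandeira, A.S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.}, {\bf 44}, 2479--2506.

\item Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. {\it Bernoulli}, {\bf 19}, 521--547.

\item Cai, T.T., Liu, W. and Zhou, H.H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. {\it Ann. Statist.}, {\bf 44}, 455--488.

\item Chen, R.Y., Gittens, A. and Tropp, J.A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. {\it Inf. Inference}, {\bf 1}, 2--20.

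\item Cui, Y. and Tchetgen Tchetgen, E.J. (2024). Selective machine learning of doubly robust functionals. {\it Biometrika}, {\bf 111}, 517--535.

\item de la Pe\~na, V.H. and Gin\'e, E. (1999). {\it Decoupling: From Dependence to Independence}. Springer, New York.

\item Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. {\it SIAM J. Numer. Anal.}, {\bf 49}, 2543--2563.

\item Gao, C., Ma, Z. and Zhou, H.H. (2017). Sparse CCA: adaptive estimation and computational barriers. {\it Ann. Statist.}, {\bf 45}, 2074--2101.

\item Hirshberg, D.A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Ann. Statist.}, {\bf 49}, 3206--3227.

\item Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.

\item Jankov\'a, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. {\it TEST}, {\bf 26}, 143--162.

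\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}, {\bf 15}, 2869--2909.

\item Kaul, A., Koul, H.L., Chawla, A. and Lahiri, S.N. (2016). Two stage non-penalized corrected least squares for high dimensional linear models with measurement error or missing covariates. arXiv:1605.03154.

\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer, Berlin.

\item Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. {\it Probab. Theory Related Fields}, {\bf 153}, 405--419.

\item Loh, P. and Wainwright, M.J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.}, {\bf 40}, 1637--1664.

\item Loh, P. and Wainwright, M.J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Ann. Statist.}, {\bf 45}, 2455--2482.

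\item Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. {\it Theoret. Comput. Sci.}, {\bf 650}, 109--122.

\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

\item Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H.H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. {\it Ann. Statist.}, {\bf 43}, 991--1026.

\item Sun, Q., Tan, K.M., Liu, H. and Zhang, T. (2017). Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158.

\item Talagrand, M. (2014). {\it Upper and Lower Bounds for Stochastic Processes}. Springer, Heidelberg.

\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

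\item Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. {\it J. Mach. Learn. Res.}, {\bf 11}, 2261--2286.
\end{enumerate}

\end{document}
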